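# BOOSTING WITH RESTRICTED STEP-SIZES: LOWER BOUNDS FOR MARGIN MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

On a separable sample of size $m$, AdaBoost with a suitable small step-size comes within $O(\sqrt{\ln m/k})$ of the maximum $L_1$ margin in $k$ iterations. The classical lower bounds of this order count the base classifiers that a good vote must contain, and they say nothing once $k\ge m$.

This paper shows that the rate cannot be improved for a much longer time. We consider the exponential loss, $\pm1$-valued base classifiers, a base learner that always returns a best classifier, and arbitrary step-sizes bounded by a constant. For each $\kappa\in(0,1/2)$, all large $m$ and each $k$ between $2\ln m$ and $m^{(1-\kappa)m}$, we construct a sample with maximum margin $2/5$ on which the margin gap after $k$ iterations is at least of order $\sqrt{\ln m/k}$. This holds even if step-sizes and ties are decided with full knowledge of the sample. The range of $k$ cannot be extended to $m^{(3+\kappa)m}$.

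The construction also shows that the loss of order $h$ in the margin guarantee of Zhang and Yu for a constant step-size $h$ can occur for $h$ as small as $m^{-(1/2-\kappa)m}$. No such loss is possible when $h\le m^{-(3/2+\kappa)m}$.

**1. Introduction.** AdaBoost [5] builds a weighted vote one term at a time. At each iteration it selects the base classifier with the least weighted error and adds a multiple of it to the vote. Since the work of Friedman [6], it has been common to restrict this multiple, the step-size.

One reason for doing so concerns margins. With unrestricted steps, AdaBoost can fail to reach the maximum $L_1$ margin $\gamma$ of a separable sample [12, 13]. Zhang and Yu ([16], Section A.4) deduced from their numerical convergence analysis that steps restricted to a constant $h<\gamma$ give a limiting margin of at least $\gamma-h$. On $m$ examples their inequality bounds the margin gap after $k$ iterations by $h+\ln m/(kh)$. The best choice of $h$ makes this of order $\sqrt{\ln m/k}$. Several other step-size rules achieve the same order [3, 11, 15].

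It is natural to ask whether a better rule would achieve more. The known obstructions come from sparsity. Following Freund [4], they exhibit problems on which every vote with few terms has a poor margin; see Klein and Young [9] and, for the sharp form, Grønlund, Larsen and Mathiasen [7]. However, every sample has a maximum margin vote with at most $m$ terms, so these arguments end at $k=m$. Syrgkanis et al. ([14], Theorem 26) show that multiplicative weights with a fixed learning rate can have regret of order $\sqrt k$ against best responses in games with two rows. This does not settle the question for margins, since the averaged best responses can be optimal while the regret grows.

We show that no choice of bounded step-sizes improves the worst-case rate $\sqrt{\ln m/k}$ before $k=m^{(1-o(1))m}$. Equivalently, about $2\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ examples suffice to force order $\varepsilon^{-2}\ln m$ iterations for a gap of $\varepsilon$. A sparsity argument needs at least order $\varepsilon^{-2}$ examples for this. We also prove a converse, which shows that the rate does change after $m^{O(m)}$ iterations.

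In our samples the optimal vote uses just eight classifiers. There are also many competitors, each suboptimal by a tiny amount of order $\theta$. We show that steps along the optimal classifiers must shrink geometrically to size $O(\theta)$, unless comparable weight is given to the competitors. The algorithm is therefore either slow or inaccurate. The number $\theta$ is produced from few examples by the ill-conditioned matrices of Alon and Vũ [1]. Ill-conditioning was used earlier by Mukherjee, Rudin and Schapire [10] to obtain lower bounds for the exponential loss. In their examples good solutions have a very large norm, whereas here the margin is a fixed constant.

Section 2 describes the procedure and Section 3 states the results. Section 4 constructs the samples and analyzes the total step-size, and Section 5 completes the proofs. The matrix construction and the converse are proved in Sections A.1 and A.2.

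**2. Greedy boosting procedure.** A *problem* consists of examples $(x_i,y_i)$, $i=1,\dots,m$, with $y_i=\pm1$, and a class $S$ of $\pm1$-valued functions closed under negation. Repeated examples are allowed. The *error set* of $g\in S$ is $E(g)=\{i:g(x_i)\ne y_i\}$. For weights $w$ we write $w(E)=\sum_{i\in E}w(i)$. The *edge* of $g$ under a probability vector $d$ is $1-2d(E(g))$. By the minimax theorem, the maximum margin is

$$
\gamma=\max_{f\in\operatorname{conv}(S)}\min_i y_if(x_i)=\min_d\max_{g\in S}\,[1-2d(E(g))].\tag{1}
$$

ALGORITHM 2.1 (AdaBoost with free step-sizes).

> Let $f_0=0$
> **for** $k=0,1,2,\dots$
> &emsp;Let $w_k(i)=\exp(-y_if_k(x_i))$
> &emsp;Select $g_k\in S$ that minimizes $w_k(E(g))$
> &emsp;Choose $\alpha_k\ge0$ and let $f_{k+1}=f_k+\alpha_kg_k$
> **end**

A *run* is any sequence generated in this way. Its *total step-size* and, when this is positive, its *margin gap* are

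$$
s_k=\sum_{r<k}\alpha_r,\qquad G_k=\gamma-\frac{\min_iy_if_k(x_i)}{s_k}.
$$

Every run satisfies the known bound [3]

$$
G_k\le\frac{\ln m+\frac12\sum_{r<k}\alpha_r^2}{s_k}.\tag{2}
$$

REMARK 2.1. The procedure of [16] minimizes the loss jointly over $g\in S$ and $\alpha$ in a symmetric set $\Lambda_k$. A step $\alpha$ along a classifier of edge $e$ multiplies the exponential loss by $\cosh\alpha-e\sinh\alpha$. Exact joint minimization from $f_0=0$ therefore produces a run of Algorithm 2.1. If $\Lambda_k=[-h,h]$ with $h\le\gamma$, then every step equals $h$, because $\tanh^{-1}e\ge e\ge\gamma$.

REMARK 2.2. In [16] the margin is normalized by $\|f_k\|_1$, the least 1-norm of a coefficient vector representing $f_k$. In our constructions $\|f_k\|_1=s_k$, so the lower bounds hold under either convention.

**3. Assumptions and main results.**

3.1. *Assumptions.* We consider separable problems, that is, those with $\gamma>0$. The only condition on the run is the following.

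ASSUMPTION 3.1. There is a constant $H\ge1$ such that $\alpha_k\le H$ for all $k$.

The steps need not be monotone or summable, and they may depend on the problem and on the time horizon. The best gap attainable on the hardest problem is

$$
\Gamma_H(m,k)=\sup_{\text{problems}}\ \inf_{\text{runs}}\ G_k.
$$

The supremum is over separable problems with $m$ examples. The infimum is over runs that satisfy Assumption 3.1 and have $s_k>0$.

3.2. *Main results.* In the three theorems below, $\kappa\in(0,1/2)$ and $H\ge1$ are fixed, $m\ge m_0(\kappa,H)$, and $c=c_0e^{-2H}$ for an absolute constant $c_0>0$. The proofs are given in Section 5.2.

THEOREM 3.1. *For every $k\ge2\ln m$,*

$$
c\min\left\{\sqrt{\frac{\ln m}{k}},\ \frac{m^{(1/2-\kappa)m}\ln m}{k}\right\}
\le\Gamma_H(m,k)\le
\min\left\{\sqrt{\frac{2\ln m}{k}},\ \frac{m^{(3/2+\kappa)m}}{k}\right\}.
$$

*In particular, $\Gamma_H(m,k)$ has exact order $\sqrt{\ln m/k}$ for $2\ln m\le k\le m^{(1-2\kappa)m}$.*

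Over this range, a constant step chosen from $m$ and $k$ alone is worst-case optimal among all bounded step-size rules, up to a constant factor. The next result concerns a constant step that is used forever.

THEOREM 3.2. *Consider runs with $\alpha_k=h$ for all $k$.*

(a) *If $m^{-(1/2-\kappa)m}\le h\le1$, there is a problem with $m$ examples and $\gamma=2/5$ on which every such run has $G_k\ge ch$ for all $k\ge1$.*

(b) *If $0<h\le m^{-(3/2+\kappa)m}$, every such run on every separable problem with $m$ examples has $G_k\le(2\ln m+1)/(kh)$.*

Thus the term $h$ in the guarantee $\gamma-h$ has the correct order until $h$ is as small as $m^{-\Theta(m)}$. Both lower bounds come from the following more general statement.

THEOREM 3.3. *Let $m^{-(1/2-\kappa)m}\le h\le1$. There is a problem with $m$ examples and $\gamma=2/5$ such that, for every run satisfying Assumption 3.1 and every $k$ with $s_k>0$,*

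$$
G_k\ge c\min\left\{h,\ \frac{\ln m}{hk}\right\}.
$$

*If in addition $s_k\ge hk$, then $G_k\ge ch$.*

The upper bounds use (2) and the following converse, which is proved in Section A.2.

PROPOSITION 3.1. *Let $\Delta=(m+1)^{(m+1)/2}$ and $\eta=1/(64m^4\Delta^3)$. On any problem with $m$ examples, a run whose steps are all at most $\eta$ has $G_k\le(2\ln m+1)/s_k$ whenever $s_k>0$.*

**4. Preparatory results.**

4.1. *A set that can almost be halved.* We need a small set system whose lightest member can always be kept to very slightly more than half of the total weight, but no less. The proof is deferred to Section A.1.

LEMMA 4.1. *Let $\kappa\in(0,1/2)$, let $m$ be sufficiently large depending on $\kappa$, and let $m^{-(1/2-\kappa)m}\le\theta_0\le1$. There are a set $Q$ with $|Q|\le(1-\kappa)m$, a family $\mathcal F$ of subsets of $Q$ and a number $\theta\in[\theta_0/5,\theta_0]$ such that*

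$$
\max_d\min_{F\in\mathcal F}d(F)=\frac{1+\theta}{2},\tag{3}
$$

*where $d$ ranges over probability vectors on $Q$.*

4.2. *The sample.* Fix $Q$, $\mathcal F$ and $\theta\in(0,1/2]$ satisfying (3). Put

$$
K=\lceil20e^{2H}\rceil,\qquad N=m-|Q|-35K+2.
$$

Until the end of Section 5.1 we assume that

$$
N\ge\sqrt m,\qquad \ln m\ge8H+4.\tag{4}
$$

A *triple* is one of the 35 three-element subsets of $\{1,\dots,7\}$. Let $p_0=\{1,2,3\}$. The $m$ examples are arranged as follows.

- To each triple $p\ne p_0$ we attach $K$ *cells*, each consisting of one example.
- To $p_0$ we attach $K-3$ one-example cells, one cell $Z$ of $N$ examples, and the set $Q$. The set $Q$ is not a cell; it takes the place of two cells.
- One more example $o$ is attached to no triple.

There are $35K-2$ cells. Let $\mathcal E$ consist of three kinds of error sets:

- for $j=1,\dots,7$, the set $B_j$ of all examples attached to triples containing $j$;
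- the set $\{o\}$;
- the *costly sets*, each the union of a member of $\mathcal F$ and any $15K-1$ cells.

If $j\notin p_0$, then $B_j$ consists of $15K$ cells. If $j\in p_0$, it consists of $Q$ and $15K-2$ cells.

To realize these sets, choose any labels and use the input space $\{-1,1\}^{\mathcal E}$. Let coordinate $E$ of $x_i$ be $-y_i$ if $i\in E$ and $y_i$ otherwise. Let $S$ consist of the coordinate functions and their negatives.

Define a probability vector $d^*$ as follows. Each cell has mass $1/(50K)$, spread uniformly. The example $o$ has mass $3/10$. The set $Q$ has mass $2/(50K)$, spread according to a maximizer in (3).

LEMMA 4.2. *Every run selects only error sets in $\mathcal E$, and $\|f_k\|_1=s_k$. The maximum margin is $\gamma=2/5$. Under $d^*$, the sets $B_j$ and $\{o\}$ have edge $\gamma$, and every costly set has edge at most $\gamma-2\theta/(50K)$.*

PROOF. The complement of $\{o\}$ strictly contains $B_1$. The complement of any other member of $\mathcal E$ strictly contains $\{o\}$. Hence a negated coordinate is never selected. The coordinates are linearly independent, so $\|f_k\|_1=s_k$.

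Under $d^*$, the sets $B_j$ and $\{o\}$ have mass $3/10$. A costly set has mass at least $(15K-1+1+\theta)/(50K)$. This gives the stated edges and $\gamma\le2/5$. Finally, give voting weight $1/10$ to each $B_j$ and $3/10$ to $\{o\}$. Every example is then misclassified by weight exactly $3/10$, so $\gamma\ge2/5$. □

4.3. *Exchange inequalities.* The costly sets ensure that $B_j$ is selected only when it is close to being the lightest part of the sample. Given positive weights $w$, let $\bar w_p$ be the average weight of the cells attached to $p$ for $p\ne p_0$, and let $\bar w_{p_0}=w(Q)/2$. Put

$$
u_p=\ln\bar w_p,\qquad \rho=\max_p|u_p-u_{p_0}|,\qquad \varphi(x)=\ln\frac{K-1+e^x}{K}.
$$

The function $\varphi$ is increasing, convex and 1-Lipschitz. It satisfies $\varphi(x)\ge x/K$, and the choice of $K$ gives $\varphi(x)\le x/20$ for $0\le x\le2H$.

LEMMA 4.3. *Suppose that $B_j$ has the least weight in $\mathcal E$. Let $p,q$ be triples with $j\in p\setminus q$. Then*

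$$
u_p-u_q\le2\theta+\varphi(\rho).\tag{5}
$$

*If one of $p,q$ is $p_0$, then*

$$
u_p-u_q\le2\theta.\tag{6}
$$

PROOF. By (3), some $F\in\mathcal F$ has $w(F)\le(1+\theta)\bar w_{p_0}$.

Suppose first that $j\in p_0$, so that $q\ne p_0$. In $B_j$, replace $Q$ by $F$ and add the lightest cell of $q$. The result is a costly set, and it cannot be lighter than $B_j$. Hence $(1-\theta)\bar w_{p_0}\le\bar w_q$. This proves (6), since $-\ln(1-\theta)\le2\theta$.

If $p\ne p_0$, we can instead replace $Q$ by $F$, remove the $K-1$ heaviest cells of $p$, and add all $K$ cells of $q$. This gives

$$
(K-1)\bar w_p+(1-\theta)\bar w_{p_0}\le K\bar w_q.
$$

By concavity of the logarithm, $u_p-u_q\le(\rho+2\theta)/K$, which implies (5).

Now suppose that $j\notin p_0$, so that $p\ne p_0$. Adding $F$ and removing the heaviest cell of $p$ gives $\bar w_p\le(1+\theta)\bar w_{p_0}$, which proves (6). If $q\ne p_0$, add $F$, remove all cells of $p$, and add the $K-1$ lightest cells of $q$. Then

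$$
K\bar w_p\le(K-1)\bar w_q+(1+\theta)\bar w_{p_0}.
$$

Dividing by $K\bar w_q$ gives $u_p-u_q\le\varphi(\rho+\theta)\le\varphi(\rho)+\theta$. □

4.4. *Bounding the total step-size.* Let $R_k$ be the part of $s_k$ spent on costly sets. The following lemma is the main step of the analysis. Apart from an initial term, each iteration adds only $O(\theta)$ to the total step-size on average, unless it is matched by costly steps.

LEMMA 4.4. *There is an absolute constant $C\ge1$ such that every run satisfying Assumption 3.1 has*

$$
s_k\le C(R_k+\theta k+\ln m)\qquad\text{for all }k.
$$

PROOF. Fix $k$. Among the first $k$ iterations, number those that select one of $B_1,\dots,B_7$ as *times* $t=1,\dots,T$. If $T=0$, only Step 4 is needed.

At time $t$, let $j_t$ be the selected index and let $\beta_t\le2H$ be twice the step-size. Let $u^t$ and $\rho^t$ be the values just before the step. Let $a_t$ be twice the total costly step-size between times $t$ and $t+1$, with $a_0$ covering the iterations before time 1 and $a_T=0$. Then $\sum_ta_t\le2R_k$.

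For an ordered pair $(p,q)$ of distinct triples, write

$$
D^t=u_p^t-u_q^t,\qquad \chi_t=I(j_t\in p)-I(j_t\in q).
$$

We say that time $t$ *raises* the pair if $\chi_t=1$ and *lowers* it if $\chi_t=-1$. A step along $\{o\}$ does not change $u_p-u_q$, and a costly step of size $\alpha$ changes it by at most $2\alpha$. Therefore

$$
|D^{t+1}-D^t-\chi_t\beta_t|\le a_t\qquad(t<T).\tag{7}
$$

Suppose that $D^v\le\xi$ at every raising time $v$ with $r\le v<t$. At such a time $D^{v+1}\le\xi+\beta_v+a_v$. At any other time $D^{v+1}\le D^v+a_v$. By induction,

$$
D^t\le\max\Big\{D^r,\ \xi+\max_{r\le v<t}\beta_v\Big\}+\sum_{r\le v<t}a_v,\tag{8}
$$

where an empty maximum is zero.

Divide the times into consecutive *rounds* $I_1,\dots,I_L$, closing a round as soon as all seven indices have occurred in it. The last round may be incomplete. Every other round contains a raising time for every ordered pair. Put

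$$
b_l=\max_{t\in I_l}\beta_t,\qquad A_l=\sum_{t\in I_l}a_t.
$$

*Step 1: bounding $\rho$.* Let $l\ge2$, and let $t$ belong to $I_l$ or be the first time of $I_{l+1}$. Apply (8) to each of the pairs $(p,p_0)$ and $(p_0,p)$, starting from a raising time in $I_{l-1}$. By (6) we may take $\xi=2\theta$. Thus

$$
\rho^t\le2\theta+\max\{b_{l-1},b_l\}+A_{l-1}+A_l.\tag{9}
$$

At the start of the run $\rho\le\ln m$. Hence (8) with $r=1$ gives

$$
\rho^t\le\ln m+2\theta+b_1+a_0+A_1\qquad(t\in I_1).\tag{10}
$$

*Step 2: the largest step contracts.* Fix $l$ with $4\le l<L$, and write

$$
b=\max\{b_{l-3},\dots,b_l\},\qquad A=A_{l-3}+\dots+A_l,\qquad \xi=b/20+4\theta+A.
$$

By (9), $\rho^t\le b+2\theta+A$ throughout $I_{l-2}\cup I_{l-1}\cup I_l$ and at the first time of $I_{l+1}$. By (5) and the properties of $\varphi$, every pair raised at one of these times has $D^t\le\xi$.

Let $t\in I_l$. Let $v$ be the last time before $t$ in $I_{l-1}\cup I_l$ with $\beta_v>b/2$, if there is one. Choose a triple $q$ containing $j_t$, $j_{t+1}$ and, if $v$ exists, $j_v$. Choose a triple $p$ disjoint from $q$. Each of these two or three times lowers $(p,q)$.

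Suppose that $v$ exists. Take a raising time $r\in I_{l-2}$. By (8), $D^v\le\xi+b+a_r+\dots+a_{v-1}$. Time $v$ lowers the pair by more than $b/2$, so

$$
D^{v+1}\le\xi+b/2+a_r+\dots+a_v.
$$

All times strictly between $v$ and $t$ have $\beta\le b/2$. Another use of (8) gives

$$
D^t\le\xi+b/2+a_r+\dots+a_{t-1}.\tag{11}
$$

If $v$ does not exist, take a raising time $r\in I_{l-1}$. Then (11) follows directly from (8).

Since time $t$ lowers the pair, $D^{t+1}\le\xi+b/2+A-\beta_t$. Since time $t+1$ raises the reversed pair, $D^{t+1}\ge-\xi$. Consequently

$$
\beta_t\le b/2+2\xi+A=\tfrac35b+8\theta+3A.
$$

Take the maximum over $t\in I_l$. Considering the cases $b=b_l$ and $b>b_l$ separately, we obtain

$$
b_l\le\tfrac35\max\{b_{l-3},b_{l-2},b_{l-1}\}+e_l,\qquad e_l=20\theta+8(A_{l-3}+\dots+A_l).
$$

For $l\le3$ and for $l=L$, put $e_l=2H$, so that $b_l\le e_l$. With $\lambda=(3/5)^{1/3}$, induction gives $b_l\le\sum_{n\le l}\lambda^{l-n}e_n$ for all $l$. Since $L\le k$,

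$$
\sum_lb_l\le\frac1{1-\lambda}\sum_le_l=O(H+\theta k+R_k).\tag{12}
$$

Here and in Step 3 the implied constants are absolute.

*Step 3: summing all steps in a round.* Let $r$ and $t$ be the first and last times of $I_l$. Some index $j$ does not occur at the times $r,\dots,t-1$. For each $j'\ne j$, choose triples with $p\setminus q=\{j'\}$ and $q\setminus p=\{j\}$. By (7), the sum of $\beta_v$ over $r\le v<t$ with $j_v=j'$ is at most

$$
|D^t-D^r|+A_l\le4\max_{v\in I_l}\rho^v+A_l.
$$

Therefore

$$
\sum_{v\in I_l}\beta_v\le b_l+24\max_{v\in I_l}\rho^v+6A_l.
$$

Sum over $l$ and use (9), (10), (12) and $H\le\ln m$. This gives $\sum_t\beta_t=O(R_k+\theta k+\ln m)$.

*Step 4: the set $\{o\}$.* Suppose that $\{o\}$ is selected at a moment when total step-size $s'$ has been spent on it and $s''$ on all other sets. Then

$$
e^{s'-s''}=w(\{o\})\le w(B_1)\le me^{s''-s'}.
$$

Apply this at the last such moment before iteration $k$. The total spent on $\{o\}$ exceeds the total spent on the other sets by at most $\frac12\ln m+H$. The latter total is $R_k+\frac12\sum_t\beta_t$, so the lemma follows. □

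**5. Lower bounds on the margin gap.**

5.1. *General decomposition.* The gap has two sources. Costly steps lower the $d^*$-average of the margins. In addition, the many examples in $Z$ receive more margin than they need.

LEMMA 5.1. *Under Assumption 3.1, whenever $s_k>0$,*

$$
G_k\ge\frac1{200K}\min\left\{1,\ \frac{\theta R_k+\ln m}{s_k}\right\}.
$$

PROOF. Let $\mu=\min_iy_if_k(x_i)$, and let $\mu_Z$ be the common value of $y_if_k(x_i)$ on $Z$. By Lemma 4.2,

$$
\mu+\frac{\mu_Z-\mu}{50K}\le\sum_id^*(i)\,y_if_k(x_i)\le\gamma s_k-\frac{2\theta R_k}{50K}.
$$

Hence

$$
50K\,s_kG_k\ge2\theta R_k+\mu_Z-\mu.\tag{13}
$$

If none of the first $k$ selected error sets contains $Z$, then $\mu_Z=s_k$ and $\mu\le\gamma s_k$. In this case $\mu_Z-\mu\ge3s_k/5$, and the claim follows.

For the remaining case, let $w^+$ denote the largest weight of a one-example cell. We claim that $w(Z)\le2w^+$ whenever the selected set contains $Z$. If the set is costly, compare it with the costly set obtained by exchanging $Z$ for an outside cell. If the set is $B_j$, then $j\in p_0$. Compare it with the costly set obtained by removing $Z$, adding two outside cells, and replacing $Q$ by a member of $\mathcal F$. Both comparisons give the claim.

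After such a step, $w(Z)/w^+\le2e^{2H}$. A step that classifies $Z$ correctly cannot increase this ratio. Thus at iteration $k$ we have $Ne^{-\mu_Z}\le2e^{2H}e^{-\mu}$. By (4),

$$
\mu_Z-\mu\ge\ln(N/2)-2H\ge\tfrac14\ln m.
$$

Substituting into (13) completes the proof. □

5.2. *Proofs of the main results.*

PROOF OF THEOREM 3.3. Let $C$ be the constant of Lemma 4.4. Apply Lemma 4.1 with $\kappa/2$ in place of $\kappa$ and with $\theta_0=h/(2C)$. For large $m$ this gives

$$
\frac h{10C}\le\theta\le\frac h{2C},\qquad |Q|\le(1-\kappa/2)m,
$$

and (4) holds. Use the problem of Section 4.2. By Lemma 4.4 and $\theta\le1/2$,

$$
\frac{\theta R_k+\ln m}{s_k}
\ge\frac1C\cdot\frac{\theta R_k+\ln m}{R_k+(\theta k+\ln m)}
\ge\frac1C\min\left\{\theta,\frac{\ln m}{\theta k+\ln m}\right\}
\ge\frac1C\min\left\{\theta,\frac{\ln m}{2\theta k}\right\}.
$$

Since $K\le21e^{2H}$, Lemma 5.1 gives the first assertion.

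If $s_k\ge hk$, then $C\theta k\le s_k/2$. Lemma 4.4 now gives $s_k\le2C(R_k+\ln m)$, so $(\theta R_k+\ln m)/s_k\ge\theta/(2C)$. Lemma 5.1 gives the second assertion. □

PROOF OF THEOREM 3.1. For the lower bound, apply Theorem 3.3 with

$$
h=\max\big\{\sqrt{\ln m/k},\ m^{-(1/2-\kappa)m}\big\}.
$$

For the first upper bound, use (2) with the constant step $\sqrt{2\ln m/k}\le1$. For the second, use Proposition 3.1 with the constant step $\eta=m^{-(3/2+o(1))m}$. □

PROOF OF THEOREM 3.2. Here $s_k=hk$. Part (a) is the second assertion of Theorem 3.3, and part (b) follows from Proposition 3.1. □

**6. Conclusion.** For the exponential loss and an exact $\pm1$-valued base learner, no bounded step-size rule improves the worst-case margin rate $\sqrt{\ln m/k}$ during the first $m^{(1-o(1))m}$ iterations. This holds although the optimal vote in our examples has only eight terms. The difficulty therefore lies in the stagewise procedure and is not a matter of sparsity.

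The rate changes to order $1/k$ between $m^{(1-o(1))m}$ and $m^{(3+o(1))m}$ iterations. We have not determined the constant in this exponent. Our lower bound also does not cover unbounded steps, or procedures that rescale or refit earlier coefficients.

## APPENDIX

**A.1. Proof of Lemma 4.1.** The *value* of a $\pm1$ matrix $M$ is $\min_d\max_j d^TM_j$, where $M_j$ is the $j$th column and $d$ is a probability vector. Let $Q$ be the set of rows, and let each column contribute to $\mathcal F$ the set of its $-1$ entries. Then (3) says that the value is $-\theta$.

*A matrix with a very small value.* We use the following theorem of Alon and Vũ [1]: among invertible $n\times n$ matrices with entries in $\{0,1\}$, the largest absolute value of an entry of the inverse is $n^{(1/2+o(1))n}$.

Take an extremal matrix $V$ of order $\ell-1$. Form $\mathbf 1\mathbf 1^T-2V$ and add a first row and a first column of ones. The resulting $\pm1$ matrix $B$ has Schur complement $-2V$, so $B^{-1}$ contains the block $-V^{-1}/2$.

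Choose $u,v\in\{-1,1\}^\ell$ to maximize $z=u^TB^{-1}v$. Then $z$ is at least the absolute value of every entry of $B^{-1}$. Cramer's rule and Hadamard's inequality give $z\le\ell^{2+\ell/2}$. Hence

$$
\ln z=(1/2+o(1))\,\ell\ln\ell.
$$

Let $\tilde B=\operatorname{diag}(v)B\operatorname{diag}(u)$. All row and column sums of $\tilde B^{-1}$ are nonnegative, since otherwise changing one sign would increase $z$. Thus $\lambda=\tilde B^{-1}\mathbf 1/z$ and $d=\tilde B^{-T}\mathbf 1/z$ are probability vectors, and $\tilde B\lambda=\tilde B^Td=\mathbf 1/z$. It follows that $-\tilde B$ has value $-1/z$.

*Multiplying values.* Let $M'$ and $M''$ have values $-a$ and $-b$, with $a,b\in(0,1]$. Form a matrix with three blocks of rows: those of $M'$, those of $M''$, and two new rows. Its columns are all vectors of the three types

$$
(M'_j;\ \mathbf 1;\ -1,-1),\qquad(M'_j;\ -\mathbf 1;\ 1,1),\qquad(\mathbf 1;\ M''_j;\ \pm(1,-1)).
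$$

We claim that its value is $-ab/\zeta$, where $\zeta=2+2a+b$.

Give the row blocks masses $b/\zeta$, $(1+a)/\zeta$ and $(1+a)/\zeta$. Spread the mass optimally within the first two blocks and equally within the third. Every column then has edge at most $-ab/\zeta$.

Conversely, give the column types masses $(2+b+ab)/(2\zeta)$, $(2+b-ab)/(2\zeta)$ and $2a/\zeta$. Use optimal mixtures of the $M'_j$ and of the $M''_j$, and use both signs equally in the third type. Every row then has margin at least $-ab/\zeta$. This proves the claim.

*Tuning the value.* Let $\ell=\lfloor m/\ln^2m\rfloor$. Start from the $1\times1$ matrix $(-1)$. Combine the current matrix with $-\tilde B$ for as long as the result has absolute value at least $\theta_0$. Each operation adds $\ell+2$ rows and divides the absolute value by a factor between $2z$ and $5z$. The number of rows added is at most

$$
(\ell+2)\frac{\ln(1/\theta_0)}{\ln z}\le(1-2\kappa+o(1))m.
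$$

At the end the absolute value lies in $[\theta_0,5z\theta_0]$.

Next combine the current matrix with $M''=(-1)$ until the absolute value is at most $\theta_0$. Each operation adds three rows and divides the absolute value by a factor between 3 and 5. This adds $O(\ln z)=o(m)$ rows and ends with $\theta\in[\theta_0/5,\theta_0]$. □

**A.2. Very small step-sizes.** We prove Proposition 3.1. The argument combines the usual entropy potential for multiplicative weights with a polyhedral error bound. The idea that polyhedral structure keeps a constant-step dual iteration near its optimum appears, for example, in [8].

Let $M$ have as columns the distinct vectors $(y_ig(x_i))_i$, $g\in S$. For a probability vector $d$, put $e(d)=\max_jd^TM_j-\gamma\ge0$. Let $\mathcal D=\{d:e(d)=0\}$. Consider the polyhedron

$$
P=\{(d,v):d\ge0,\ \mathbf 1^Td=1,\ M^Td\le v\mathbf 1\}.
$$

By Cramer's rule and Hadamard's inequality, the coordinates of each vertex have a common denominator at most $\Delta$. Hence every vertex has either $v=\gamma$ or $v\ge\gamma+\Delta^{-2}$. At a vertex with $v=\gamma$, each slack $\gamma-d^TM_j$ is zero or at least $1/\Delta$.

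Let $\bar d$ be the average of a maximal affinely independent set of vertices of $\mathcal D$, and put $\sigma_j=\gamma-\bar d^TM_j$. If $\sigma_j=0$, then column $j$ has edge $\gamma$ throughout $\mathcal D$. Otherwise $\sigma_j\ge1/(m\Delta)$.

We use the following case of the sensitivity theorem in [2]. Let $V$ be an integer matrix with $m$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Vx\le b$ and the system $Vx'\le b'$ is feasible, then it has a solution with $\|x'-x\|_\infty\le m\Delta\|b'-b\|_\infty$.

LEMMA A.1. *If $d$ has positive entries and $e(d)\le1/(2\Delta^2)$, then some $d'\in\mathcal D$ satisfies $\operatorname{KL}(d'\|d)\le m^2\Delta\,e(d)$.*

PROOF. Write $(d,\gamma+e(d))$ as a convex combination of vertices of $P$ plus a nonnegative multiple of $(0,1)$. The vertices with $v>\gamma$ have total weight at most $\Delta^2e(d)\le1/2$. Therefore the system $d'\in\mathcal D$, $d'\le2d$ is feasible.

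The vector $d$ violates this system by at most $e(d)$. Hence there is a solution with $\|d'-d\|_\infty\le m\Delta e(d)$. Since $|d'_i-d_i|\le d_i$,

$$
\operatorname{KL}(d'\|d)\le\sum_i\frac{(d'_i-d_i)^2}{d_i}\le\|d'-d\|_1\le m^2\Delta\,e(d).\qquad\square
$$

PROOF OF PROPOSITION 3.1. Let $z_k(i)=y_if_k(x_i)-\gamma s_k$, and let $d_k$ be the normalized weights. With $\operatorname{Ent}$ denoting entropy, define

$$
L_k=\ln\sum_ie^{-z_k(i)},\qquad U_k=\max_{d\in\mathcal D}\,[\operatorname{Ent}(d)-d^Tz_k].
$$

Let $\pi_k$ be the maximizer. Then

$$
W_k:=L_k-U_k=\operatorname{KL}(\pi_k\|d_k)=\min_{d\in\mathcal D}\operatorname{KL}(d\|d_k).
$$

Since $s_kG_k\le L_k$, it suffices to show that $L_k\le2\ln m+1$.

Hoeffding's lemma and the definition of $\mathcal D$ give, respectively,

$$
L_{k+1}\le L_k-\alpha_ke(d_k)+\alpha_k^2/2,\qquad U_{k+1}\ge U_k.\tag{14}
$$

Let $\tau$ be the first iteration with $e(d_\tau)\le\eta$. Up to that iteration $L_k\le L_0=\ln m$, so we may assume $\tau<\infty$.

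We have $W_k\le2m^2\Delta\eta$ for all $k\ge\tau$. Indeed, if $e(d_k)\le\eta$, then Lemma A.1 gives $W_k\le m^2\Delta\eta$, and by (14) the next step adds at most $\eta^2/2$. If $e(d_k)>\eta$, then (14) gives $W_{k+1}\le W_k$.

Let column $j$ be selected at an iteration $k\ge\tau$. Using $\pi_{k+1}$ as a candidate in the definition of $U_k$, we get

$$
U_{k+1}-U_k\le\alpha_k(\gamma-\pi_{k+1}^TM_j).
$$

The right-hand side is zero if $\sigma_j=0$. Suppose that $\sigma_j>0$. As a function of the step-size, the edge of column $j$ has derivative in $[-1,0]$. Hence $d_{k+1}^TM_j\ge\gamma-\eta$. By Pinsker's inequality,

$$
\gamma-\pi_{k+1}^TM_j\le\eta+\sqrt{2W_{k+1}}\le\frac1{2m\Delta}\le\frac{\sigma_j}2.
$$

In both cases $U_{k+1}-U_k\le\alpha_k\sigma_j/2$.

The sum of the nonnegative terms $\alpha_r\sigma_{j}$ over all iterations $r<k$, with $j$ the column selected at $r$, equals $-\bar d^Tz_k$. This is at most $U_k$. Therefore

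$$
U_k\le U_\tau+U_k/2\le\ln m+U_k/2.
$$

Thus $U_k\le2\ln m$, and $L_k=U_k+W_k\le2\ln m+1$. □
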